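# Inferring hidden states in antisymmetric Langevin networks: Best case performance with few observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bravi, Opper and Sollich computed the error of inferring hidden trajectories in a large linear Langevin network whose observed nodes are coupled to it at random. We ask how far this error can be lowered by designing those couplings. For antisymmetric hidden interactions with uniform damping $\lambda$ and isotropic noise, we prove a lower bound that holds for every design, at every coupling strength and network size. We then take the thermodynamic limit, assuming a bounded spectrum with continuous density, and let the ratio $\alpha$ of observed to hidden nodes tend to zero with $\lambda=O(\alpha)$. In this regime an explicit design attains the bound, and the optimal error is a spectral average of the Langevin function $\coth s-1/s$. Random couplings of fixed amplitude exceed the optimum by a factor of at most $3/2$, with equality for $\lambda/\alpha\to0$. The proof rests on a concentration inequality for matrix-valued resolvents on the hyperbolic plane.

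## I. Introduction

When only part of a network can be recorded, the accuracy with which the rest can be reconstructed depends on how many nodes are observed and on how they are coupled to the hidden ones. Average case theory describes the first dependence. To use it for planning experiments, one also needs to know how much a good choice of couplings could gain.

For linear Langevin dynamics the average case was solved by Bravi, Opper and Sollich [1]. They obtained an algebraic equation for the posterior power spectrum, with Gaussian hidden-to-observed couplings and hidden interactions of any symmetry $\eta$. Its critical behavior for $\eta\in[-1,1]$ was analyzed in [2]. Both papers point to experiment design as an application, but neither optimizes over the couplings.

This optimization is non-convex. For the Kalman filter, Belabbas [3] characterized its extremal points and identified the optimum for weak observations. Tzoumas, Jadbabaie and Pappas [4] gave general bounds for sensor placement on a finite time window. Trélat and Zuazua [5] studied low-rank designs for antisymmetric dynamics, with a Gramian criterion in place of the inference error. For the stationary error of [1], the strongest earlier tool we know is principal component analysis at each frequency [6], where $M$ observations can remove at most the $M$ largest eigenvalues of the spectral density matrix. That bound ignores the fact that one coupling matrix has to serve all frequencies.

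Here we take this constraint into account for antisymmetric interactions, $\eta=-1$. These are the linear interactions that break detailed balance while leaving the stationary distribution of the isolated hidden nodes unchanged. We obtain a lower bound for finite networks (Theorem 1) and the exact optimum for large networks with few observations (Theorem 2). For example, take the Gaussian antisymmetric interactions of amplitude $j$ used in [1]. In the thermodynamic limit, with $\lambda/j\ll\alpha\ll1$ and unit noise,

$$
\mathcal E_{\rm rand}\simeq\frac{4}{3\pi j\alpha},\qquad \mathcal E_{\rm opt}\simeq\frac{8}{9\pi j\alpha}. \tag{1}
$$

Design therefore removes exactly one third of the error. The principal component bound is too small here by a factor $\pi^2/6$.

Our approach treats frequency and damping as coordinates on the hyperbolic plane. The pointwise estimate we use is a matrix version of the curvature computation in Ahlfors' Schwarz lemma [7]. Turning such an estimate into a concentration inequality is in the spirit of Talenti's comparison theorem [8] and of the Faber–Krahn inequalities of Nicola and Tilli and of Ramos and Tilli [9]. Those arguments rearrange a scalar function. We instead use an explicit test function, which handles $M$ singular values together.

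Section II sets up the model. Section III proves the lower bound, with two technical steps in the appendices. Section IV constructs the optimal couplings and compares them with random ones, and section V discusses what remains open.

## II. Model and general expression for the inference error

Following [1], we consider $N$ hidden variables $\boldsymbol x^{\rm b}$ and $M$ observed variables $\boldsymbol x^{\rm s}$ obeying

$$
\partial_t\boldsymbol x^{\rm b}=K\boldsymbol x^{\rm b}+K^{\rm bs}\boldsymbol x^{\rm s}+\boldsymbol\xi^{\rm b},\qquad
\partial_t\boldsymbol x^{\rm s}=H\boldsymbol x^{\rm b}+K^{\rm ss}\boldsymbol x^{\rm s}+\boldsymbol\xi^{\rm s}.
$$

The noises are independent, white and isotropic, and the variables are scaled so that both have unit variance. The $M\times N$ matrix $H$ is the design. In [1] its entries are independent centered Gaussians of variance $\sigma^2/N$, where $\sigma=\sigma_{\rm b}k/\sigma_{\rm s}$ in the notation used there.

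The inference error $\mathcal E$ is the stationary posterior variance per hidden node, given the whole observed trajectory. By [1], posterior fluctuations have unit noise and drift $K-A$, where $A=A^T$ solves $A^2-AK-K^TA=H^TH$. For real frequency $x$, this equation gives

$$(ix-K+A)^*(ix-K+A)=(ix-K)^*(ix-K)+H^*H.$$

Integrating the posterior power spectrum, we get

$$
\mathcal E=\frac1N\int\frac{dx}{2\pi}\,\operatorname{tr}\big[(ix-K)^*(ix-K)+H^*H\big]^{-1}. \tag{2}
$$

Traces are unnormalized throughout.

Except in section III D, we take $K=-\lambda+J$ with $\lambda>0$ and $J^T=-J$. Then $B=-iJ$ is Hermitian, and we call its eigenvalues the frequencies of the network. Writing $z=x+iy$, we have

$$
\mathcal E=\frac1N\int\frac{dx}{2\pi}\operatorname{tr}\big[Q(x+i\lambda)+H^*H\big]^{-1},\qquad Q(z)=(B-x)^2+y^2. \tag{3}
$$

This decreases with $\lambda$, and equals $1/(2\lambda)$ when $H=0$. We will use the Schur complement inequality

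$$
V^*P^{-1}V\ge (V^*PV)^{-1}\qquad\text{for }P>0,\ V^*V=1, \tag{4}
$$

and we denote the Langevin function by $L(s)=\coth s-1/s$.

## III. Lower bound by hyperbolic geometry

The main result of this section is the following. We allow complex matrices so that it can later be applied to individual frequency bands.

**Theorem 1.** *Let $B$ be an $N\times N$ Hermitian matrix with spectrum in an interval of length $\ell>0$. Let $H$ be any complex $M\times N$ matrix with $1\le M<N$, and put $\alpha=M/N$. For every $\lambda>0$, the error (3) satisfies*

$$
2\lambda\,\mathcal E\ \ge\ (1-\alpha)\,L\!\left(\frac{2\pi\lambda(1-\alpha)}{\alpha\ell}\right)-\frac\alpha4\ln\!\left(1+\frac{\ell^2}{\lambda^2}\right). \tag{5}
$$

### A. Sum rule

Choose a unitary matrix $(V\ R)$, with blocks of $N-M$ and $M$ columns, such that $HV=0$. By (4),

$$
\mathcal E\ge\mathcal E_\infty:=\frac1N\int\frac{dx}{2\pi}\operatorname{tr}\big[V^*Q(x+i\lambda)V\big]^{-1}.
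$$

On the half-plane $y>0$ define the $M\times M$ matrices

$$
m(z)=R^*(B-z)^{-1}R,\qquad Y=\frac{m-m^*}{2i}=yR^*Q^{-1}R,\qquad \Theta=y\,Y^{-1/2}m'\,Y^{-1/2}.
$$

The matrix $Z=Q^{-1/2}R\,(Y/y)^{-1/2}$ is an isometry, and

$$
\Theta=Z^*UZ,\qquad U=(B-\bar z)(B-z)^{-1}. \tag{6}
$$

Since $U$ is unitary, the singular values of $\Theta$ satisfy $1\ge q_1\ge\dots\ge q_M\ge0$. We put $\beta_a=1-q_a^2$ and write $d\mathcal A=dx\,dy/y^2$ for hyperbolic area.

**Lemma 1.** *For every $\lambda>0$,*

$$
2\lambda N\mathcal E_\infty=N-M-\frac1{2\pi}\int_{y>\lambda}\sum_a\beta_a\,d\mathcal A. \tag{7}
$$

*In particular, $\int_{y>0}\sum_a\beta_a\,d\mathcal A\le2\pi(N-M)$.*

*Proof.* Let $D=\det V^*QV$. Jacobi's identity for complementary minors gives

$$D=|\det(B-z)|^2\,y^{-M}\det Y.$$

The matrix $Y$ is harmonic, with $\partial_zY=m'/(2i)$. Hence $\Delta\ln\det Y=-\operatorname{tr}(Y^{-1}m'Y^{-1}m'^*)$, and so

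$$
y^2\Delta\ln D=M-\operatorname{tr}\Theta^*\Theta=\sum_a\beta_a.
$$

Apply Green's theorem on $\{y>\lambda,\ |z|<r\}$ and let $r\to\infty$. The polynomial $D(x,y)$ has leading part $|z|^{2(N-M)}$, so the flux of $\nabla\ln D$ through the arc tends to $2\pi(N-M)$. Since $\partial_y\ln D=2y\operatorname{tr}(V^*QV)^{-1}$, the outward flux through the base tends to $-4\pi\lambda N\mathcal E_\infty$. This proves (7). The last claim follows from $\mathcal E_\infty\ge0$ as $\lambda\to0$. ∎

A design thus distributes a mass of at most $2\pi(N-M)$ over the half-plane, and it has a small error only if most of this mass lies above height $\lambda$.

### B. Concentration inequality

To limit how concentrated the mass can be, we study $u_a=-\ln q_a$. These functions are finite except at the zeros of $\det m'$. There are finitely many such zeros, because $\det m'$ is rational and behaves as $z^{-2M}$ at infinity.

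Call a point *regular* if $\det m'\ne0$ there and the eigenvalue multiplicities of $\Theta^*\Theta$ are constant nearby. The number of distinct eigenvalues is lower semicontinuous and bounded, so regular points form a dense open set. On this set each $u_a$ is smooth.

**Lemma 2.** *At regular points, for $k=1,\dots,M$,*

$$
y^2\Delta\sum_{a\le k}u_a\le\sum_{a\le k}\beta_a. \tag{8}
$$

The proof is in appendix A. To integrate (8), write $q_a=t_a/\sinh t_a$ with $t_a\in[0,\infty]$, and define

$$
u(t)=\ln\frac{\sinh t}{t},\qquad \beta(t)=1-\frac{t^2}{\sinh^2t},\qquad g(t)=tL(t).
$$

Then $u_a=u(t_a)$ and $\beta_a=\beta(t_a)$. Direct differentiation gives

$$
u'=L,\quad tg'=g+\beta,\quad g''=\frac{2g}{\sinh^2t},\quad \beta'=\frac{2tg}{\sinh^2t},\quad g'\coth t+\frac{g}{\sinh^2t}=1. \tag{9}
$$

In particular, $g'$ increases from 0 to 1.

**Lemma 3.** *For every $s>0$,*

$$
\int_{y>0}\sum_a\big(\beta_a-\beta(s)\big)_+\,d\mathcal A\le2\pi(N-M)\big(1-g'(s)\big). \tag{10}
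$$

*Proof.* Put $\theta=g'(s)$ and take the test function

$$
\phi(t)=\begin{cases}1-\theta-g(t)/\sinh^2s,&t\le s,\\ \theta(\coth t-1),&t\ge s.\end{cases}
$$

By (9), $\phi$ is continuously differentiable and decreases to zero. It also satisfies

$$
\phi-\tfrac12\sinh^2t\;\phi''=\mathbf 1_{t<s}-\theta\qquad(t\ne s). \tag{11}
$$

Define

$$
F(t)=\int_0^t\phi L,\qquad G(t)=-\int_0^t\phi'g,\qquad \psi=-\phi'/L\ge0.
$$

As functions of $u$, these obey $dF/du=\phi$, $d^2F/du^2=-\psi$ and $dG/du=\psi g$. Set $\mathcal F=\sum_aF(t_a)$ and $\mathcal G=\sum_aG(t_a)$. At regular points, with a subscript $a$ denoting evaluation at $t_a$,

$$
y^2\Delta\mathcal F+2y\,\partial_y\mathcal G=\sum_a\Big[\phi_a\,y^2\Delta u_a+\psi_a\big(2g_a\,y\,\partial_yu_a-y^2|\nabla u_a|^2\big)\Big].
$$

Because $\phi_1\ge\dots\ge\phi_M\ge0$, summation by parts in (8) gives $\sum_a\phi_a y^2\Delta u_a\le\sum_a\phi_a\beta_a$. Completing the square shows that the factor multiplying $\psi_a$ is at most $g_a^2$. Therefore

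$$
y^2\Delta\mathcal F+2y\,\partial_y\mathcal G-2\mathcal G\le\sum_a\Psi(t_a),\qquad \Psi=\phi\beta-tg\phi'-2G. \tag{12}
$$

The left side is $y^2[\Delta\mathcal F+2\partial_y(\mathcal G/y)]$, so against $d\mathcal A$ it is a divergence. Appendix B shows that it leaves no boundary terms. It follows that

$$
\int_{y>0}\sum_a\Psi(t_a)\,d\mathcal A\ge0. \tag{13}
$$

It remains to identify $\Psi$. It is continuous and vanishes at zero. By (9) and (11), for $t\neq s$,

$$
\Psi'=\phi\beta'-tg\phi''+\phi'(\beta+g-tg')=(\mathbf 1_{t<s}-\theta)\,\beta'.
$$

Hence $\Psi=(1-\theta)\beta-(\beta-\beta(s))_+$. Inserting this in (13) and using the mass bound of Lemma 1 gives (10). ∎

### C. Proof of Theorem 1

Let $I$ be the closed interval containing the spectrum. We split the integral in (7) according to whether $x\in I$.

The region $\{x\in I,\ y>\lambda\}$ has hyperbolic area $\ell/\lambda$. Since $\beta_a\le\beta(s)+(\beta_a-\beta(s))_+$, Lemma 3 bounds its contribution by

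$$
M\beta(s)\,\ell/\lambda+2\pi(N-M)\big(1-g'(s)\big).
$$

Choose $s=2\pi\lambda(N-M)/(M\ell)$. By (9), $g'(s)-\beta(s)/s=L(s)$, so this expression equals $2\pi(N-M)(1-L(s))$.

Now let $x$ lie at distance $d>0$ from $I$. Seen from $z$, the interval subtends an angle $\vartheta<\pi/2$, and the spectrum of $U$ lies in an arc of length $2\vartheta$. For a suitable phase $\gamma$, the Hermitian part of $e^{i\gamma}U$ is therefore at least $\cos\vartheta$. By (6) the same holds for $e^{i\gamma}\Theta$, so every $q_a\ge\cos\vartheta$. Thus

$$
\beta_a\le\sin^2\vartheta=\frac{\ell^2y^2}{(d^2+y^2)\big((d+\ell)^2+y^2\big)}\le\frac{y^2}{d^2+y^2}\,\frac{\ell^2}{\ell^2+y^2}.
$$

Integrating over both sides of $I$ gives a contribution of at most

$$
\pi M\int_\lambda^\infty\frac{\ell^2\,dy}{y(\ell^2+y^2)}=\frac{\pi M}{2}\ln\!\left(1+\frac{\ell^2}{\lambda^2}\right).
$$

Substituting both contributions into (7) proves (5). ∎

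### D. General hidden-hidden couplings

The bound extends to any stable drift, with a loss controlled by the anisotropy of the stationary state.

**Corollary 1.** *Let $K$ be real and stable, and let $\Sigma$ solve $K\Sigma+\Sigma K^T=-1$. Choose $\lambda>0$ and $0\le\epsilon<1$ with $\|\frac12\Sigma^{-1}-\lambda\|\le\epsilon\lambda$. Let $J$ be the antisymmetric part of $\Sigma^{-1/2}K\Sigma^{1/2}$, and take any positive $\ell\ge2\|J\|$. For every design with $1\le M<N$, the error (2) satisfies (5) with the right side multiplied by $(1-\epsilon)/(1+\epsilon)^3$.*

*Proof.* The Lyapunov equation gives $\tilde K:=\Sigma^{-1/2}K\Sigma^{1/2}=J-\frac12\Sigma^{-1}$. Since $\|(ix-J+\lambda)v\|\ge\lambda\|v\|$, we have

$$\|(ix-\tilde K)v\|\le(1+\epsilon)\|(ix-J+\lambda)v\|.$$

Let $P$ be the matrix inverted in (2). Put $c_0=(1+\epsilon)^2\|\Sigma\|$ and $\tilde H=H\Sigma^{1/2}/\sqrt{c_0}$. Then

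$$\Sigma^{1/2}P\Sigma^{1/2}\le c_0\big[Q(x+i\lambda)+\tilde H^*\tilde H\big].$$

Inverting and taking traces gives

$$\operatorname{tr}P^{-1}\ge\frac{\operatorname{tr}[Q+\tilde H^*\tilde H]^{-1}}{c_0\|\Sigma^{-1}\|}.$$

Finally $c_0\|\Sigma^{-1}\|\le(1+\epsilon)^3/(1-\epsilon)$, and Theorem 1 applies to $\tilde H$. ∎

## IV. Thermodynamic limit: designed and random observations

Let $J=J_N$ be real antisymmetric matrices of uniformly bounded norm, whose frequency distributions converge weakly to a continuous density $\rho$ on $\mathbb R$. The Gaussian ensemble of [1] at $\eta=-1$ has these properties almost surely, with $\rho$ the semicircle on $[-2j,2j]$.

We take $N$ and $M$ even, with $M/N\to\alpha$, and fix $\sigma>0$. We compare three errors:

- $\mathcal E_{\rm opt}=\liminf_N\inf_H\mathcal E$, with no restriction on the strength of $H$.
- $\mathcal E_{\rm comb}=\limsup_N\mathcal E$ for the design of section IV B, which has $HH^T=\sigma^2\mathbb 1$.
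- $\mathcal E_{\rm rand}=\lim_N\langle\mathcal E\rangle_H$ for the Gaussian design of [1], which has $\langle HH^T\rangle=\sigma^2\mathbb 1$.

**Theorem 2.** *Under these assumptions, let $\alpha\to0$ with $\lambda>0$ and $\lambda/\alpha\to\kappa\in[0,\infty)$. Put $s=s(x)=2\pi\kappa\rho(x)$, and read $L(s)/s$ as $1/3$ at $s=0$. Then*

$$
\lim\alpha\,\mathcal E_{\rm opt}=\lim\alpha\,\mathcal E_{\rm comb}=\pi\int\rho(x)^2\,\frac{L(s)}{s}\,dx, \tag{14}
$$

$$
\lim\alpha\,\mathcal E_{\rm rand}=\pi\int\frac{\rho(x)^2}{1+\sqrt{1+s^2}}\,dx. \tag{15}
$$

Since $\mathcal E_{\rm opt}\le\mathcal E_{\rm comb}$, equation (14) follows from a lower bound on the first and an upper bound on the second.

### A. Arbitrary couplings

Partition the frequency axis into intervals $I$ of length $\ell$, with masses $\rho_I=\int_I\rho$. Apply (4) to each corresponding spectral subspace of $B$. This shows that $N\mathcal E$ is at least the sum of the total errors of the separate bands, each observed through its own restriction of $H$.

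Fix $\kappa'>\kappa$. For small $\alpha$ we have $\lambda\le\alpha\kappa'$, so replacing $\lambda$ by $\alpha\kappa'$ can only lower the error. Apply Theorem 1 to the finitely many bands with $\rho_I>0$. Once $\alpha$ is smaller than all of their masses,

$$
2\kappa'\alpha\,\mathcal E_{\rm opt}\ge\sum_I\left[(\rho_I-\alpha)\,L\!\left(\frac{2\pi\kappa'(\rho_I-\alpha)}{\ell}\right)-\frac\alpha4\ln\!\left(1+\frac{\ell^2}{\alpha^2\kappa'^2}\right)\right].
$$

Letting $\alpha\to0$ and then $\ell\to0$ gives

$$
\liminf\alpha\,\mathcal E_{\rm opt}\ge\frac1{2\kappa'}\int\rho\,L(2\pi\kappa'\rho)\,dx.
$$

As $\kappa'\downarrow\kappa$, the right side tends to that of (14).

### B. Frequency comb couplings

#### 1. Construction

Using the real normal form of $J$, identify $\mathbb R^N$ with $\mathbb C^{N/2}$ so that $J$ acts as $v_k\mapsto i\omega_kv_k$. The sign of each $\omega_k$ can be chosen by orienting its plane. We alternate signs in order of increasing $|\omega_k|$, so that the distribution of the $\omega_k$ also converges to the even density $\rho$. We then relabel the $\omega_k$ in increasing order.

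Divide the indices into their $M/2$ residue classes modulo $M/2$, which we call combs. To a comb with $n$ members assign two observed nodes, driven by the real and imaginary parts of

$$
\frac{\sigma}{\sqrt n}\sum_{k\in\text{comb}}v_k.
$$

The rows of $H$ are then orthogonal and have norm $\sigma$.

The matrix in (3) splits into two blocks per comb, with frequencies $\omega_k$ and $-\omega_k$. They contribute equally after integration over $x$. Put

$$
w=\sigma^2/n,\qquad r_k=\frac1{(\omega_k-x)^2+\lambda^2},\qquad S_p=\sum_{k\in\text{comb}}r_k^p.
$$

By the Sherman–Morrison formula, the inverse of the first block has trace

$$
e(x)=S_1-\frac{wS_2}{1+wS_1}=\frac{S_1}{1+wS_1}+\frac{S_1^2-S_2}{S_1+1/w}. \tag{16}
$$

The error $\mathcal E$ is $M/N$ times the average over combs of $\int e\,dx/(2\pi)$.

#### 2. Evaluating the error

For each $\alpha$ choose a large $N$ such that $\mathcal E\ge\mathcal E_{\rm comb}-1$ and $M/N=\alpha(1+o(1))$. We also require the distribution function of the $\omega_k$ to be uniformly within $o(\alpha)$ of that of $\rho$. Select the comb with the largest error. It suffices to show that, with dominated convergence,

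$$
\alpha^2e(x)\to2\pi^2\rho(x)^2\,\frac{L(s)}s. \tag{17}
$$

Consecutive frequencies of the comb enclose $\rho$-mass $\alpha(1+o(1))$, and the mass beyond either end is $O(\alpha)$. Since $\rho$ is bounded, all spacings are at least a constant times $\alpha$. Also $1/w=O(1/\alpha)$.

Let $k_0$ label the frequency nearest to $x$. Then $S_1^2-S_2\le2S_1(S_1-r_{k_0})$, so (16) gives

$$
e(x)\le\frac1w+2\sum_{k\ne k_0}r_k=O(\alpha^{-2}) \tag{18}
$$

uniformly in $x$. Outside a fixed bounded interval, $e\le S_1\le4n/x^2$. These two estimates give an integrable majorant for $\alpha^2e$.

Suppose $\rho(x)=0$. For any $\delta>0$, the spacings in a fixed neighborhood of $x$ eventually exceed $\alpha/\delta$. Then (18) gives $\limsup\alpha^2e=O(\delta^2)$, which proves (17) at such points.

Suppose $\rho(x)>0$, and put $T=2\pi\rho(x)$. Along subsequences, the points $(\omega_k-x)/\alpha$ converge locally to a progression $\xi+(2\pi/T)\mathbb Z$. The rescaled sums over $k\ne k_0$ converge too, by the lower bound on the spacings.

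Now $\alpha^2S_1$ stays bounded away from zero while $\alpha^2/w\to0$. So $\alpha^2e$ tends to $S_1-S_2/S_1$, evaluated on this progression with damping $\kappa$. This expression extends continuously to $r_{k_0}=\infty$, so its value at $\kappa=0$ is the limit of its values for $\kappa>0$. For the progression,

$$
S_1=\frac{T}{2\kappa}\,\frac{\sinh\kappa T}{\cosh\kappa T-\cos T\xi},\qquad S_2=-\frac{\partial_\kappa S_1}{2\kappa}.
$$

Therefore

$$
S_1-\frac{S_2}{S_1}=S_1+\frac{\partial_\kappa\ln S_1}{2\kappa}=\frac{T}{2\kappa}\,L(\kappa T).
$$

This is independent of $\xi$, and hence of the subsequence. Since $\kappa T=s$, it proves (17) and completes (14).

An equally spaced comb behaves like a ring that carries each degree of freedom past the observer at regular intervals. Indeed, $L(\lambda\tau)/(2\lambda)$ is the mean variance of an Ornstein–Uhlenbeck bridge of duration $\tau$. Regular sampling is known to be the best deterministic schedule for causal estimation of a single such process [10]. Here the lower bound also excludes any gain from mixing degrees of freedom across observed nodes.

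### C. Random couplings

We use the Marčenko–Pastur theorem in the form given in [11]. Let $P_N$ be Hermitian with a limiting spectral distribution whose Stieltjes transform is $f_0$, and let $H$ be the independent Gaussian design. Then $P_N+H^TH$ almost surely has a limiting spectral distribution, whose transform satisfies

$$f(\zeta)=f_0\!\left(\zeta-\frac{\alpha\sigma^2}{1+\sigma^2f(\zeta)}\right).$$

For $P_N=Q(x+i\lambda)\ge\lambda^2$ this extends to $\zeta=0$. Dominated convergence in (3) then gives $\mathcal E_{\rm rand}=\int c(x)\,dx/(2\pi)$, where

$$
c=\int\frac{\rho(\omega)\,d\omega}{(\omega-x)^2+\mu^2},\qquad \mu^2=\lambda^2+\frac{\alpha\sigma^2}{1+\sigma^2c}. \tag{19}
$$

For the semicircle, (19) reduces to the algebraic equation of [1] at $\eta=-1$.

Write $c=\pi\rho_\mu(x)/\mu$, where $\rho_\mu$ is the convolution of $\rho$ with a Cauchy density of width $\mu$. With $b=\pi\rho_\mu+\mu/\sigma^2$, the second equation in (19) becomes $\mu^2=\lambda^2+\alpha\mu/b$. Solving for $\mu$ gives

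$$
\alpha c=\frac{2\pi\rho_\mu\, b}{1+\sqrt{1+(2b\lambda/\alpha)^2}}.
$$

Since $\mu^2\le\lambda^2+\alpha\sigma^2\to0$, we have $\rho_\mu\to\rho$ and $b\to\pi\rho$ uniformly. Thus $\alpha c$ is bounded, while $c=O(x^{-2})$ uniformly at large $|x|$. Dominated convergence gives (15) and completes the proof of Theorem 2. ∎

### D. The value of design

**Corollary 2.** *In the limit of Theorem 2,*

$$
1\le\lim\frac{\mathcal E_{\rm rand}(\alpha,\lambda)}{\mathcal E_{\rm opt}(\alpha,\lambda)}\le\frac32,\qquad
\lim\frac{\mathcal E_{\rm rand}(3\alpha/2,\lambda)}{\mathcal E_{\rm opt}(\alpha,\lambda)}\le1.
$$

*For $\kappa=0$ both upper bounds are equalities, whatever the density $\rho$.*

*Proof.* The Langevin function is the ratio of modified Bessel functions $I_{3/2}/I_{1/2}$. Amos' inequalities [12] for this ratio read

$$
\frac1{\frac32+\sqrt{\frac94+s^2}}\le\frac{L(s)}s\le\frac1{1+\sqrt{1+s^2}}.
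$$

The left member is at least $2/3$ of the right one, which gives the first claim. Applying (15) at $3\alpha/2$ shows that $\alpha\,\mathcal E_{\rm rand}(3\alpha/2,\lambda)$ tends to the integral of $\pi\rho^2$ times the left member. This gives the second claim. At $s=0$ the three members are $1/3$, $1/3$ and $1/2$. ∎

For the semicircle, $\int\rho^2=8/(3\pi^2j)$. Equations (14) and (15) at $\kappa=0$ then give (1).

For comparison, the principal component bound discards, at each $x$, the frequencies within a distance of about $\alpha/(2\rho(x))$. It gives (14) with $(2/\pi)\arctan(s/\pi)$ in place of $L(s)$. The ratio of the two functions tends to $6/\pi^2$ as $s\to0$, so that bound cannot be attained.

## V. Discussion and Conclusions

We have determined how far the average case error of [1] can be improved in large antisymmetric networks with few observations and weak damping. Knowledge of the network, combined with arbitrarily strong couplings, saves at most one third of the error, or one third of the observed nodes. Frequency combs achieve the optimum with the same total coupling strength as the random design.

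Changing the frequency density adds little. At $\kappa=0$ the optimum is $(\pi/3\alpha)\int\rho^2$. Among densities of variance $j^2$, the integral $\int\rho^2$ is smallest for a parabolic density, where it equals $3/(5\sqrt5\,j)$ [13]. This is less than one percent below its value for the semicircle.

Three questions remain open. First, Theorem 1 holds at every $\alpha<1$, but we have matched it only as $\alpha\to0$. Second, Theorem 2 keeps $\sigma$ fixed and does not cover couplings that vanish with $\alpha$. Third, Corollary 1 applies to stable networks of any symmetry, but we do not claim that it is sharp for $\eta>-1$. Our sum rule uses the fact that the observed power spectrum is proportional to the imaginary part of a resolvent, and an exact theory for non-normal networks would need a replacement for this.

## Appendix A: Proof of Lemma 2

Fix a regular point $z_0=x_0+iy_0$. A constant congruence of $m$ conjugates $\Theta$ by a unitary matrix, so we may assume $Y(z_0)=1$. Put

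$$\Gamma=\frac{m'(z_0)}{2i},\qquad \zeta=z-z_0,\qquad E=1-\zeta\Gamma.$$

Since $Y$ is harmonic, its expansion $Y=1+\zeta\Gamma+\bar\zeta\Gamma^*+\dots$ has no $|\zeta|^2$ term. Multiplying out shows that $EYE^*$ and $E^*YE$ equal $1$ at $z_0$ and have zero gradient there. Their Laplacians at $z_0$ are

$$
\Delta(EYE^*)=-m'm'^*,\qquad\Delta(E^*YE)=-m'^*m'. \tag{A1}
$$

Let the columns of $P_1$ and $P_2$ be the first $k$ left and right singular vectors of $m'(z_0)$. Define

$$Y_1=P_1^*EYE^*P_1,\qquad Y_2=P_2^*E^*YEP_2.$$

Near $z_0$, the matrices $Z_1=Y^{1/2}E^*P_1Y_1^{-1/2}$ and $Z_2=Y^{1/2}EP_2Y_2^{-1/2}$ are isometries. Hence $|\det Z_1^*\Theta Z_2|\le q_1\cdots q_k$, with equality at $z_0$. Taking logarithms, the function

$$
h=-k\ln y-\ln\big|\det(P_1^*Em'EP_2)\big|+\tfrac12\ln\det Y_1+\tfrac12\ln\det Y_2
$$

satisfies $h\ge\sum_{a\le k}u_a$, with equality at $z_0$. It follows that $\Delta\sum_{a\le k}u_a\le\Delta h$ at $z_0$.

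The first term of $h$ has Laplacian $k/y_0^2$. The second is harmonic, because the determinant is holomorphic and nonzero. By (A1), each of the last two has Laplacian $-\sum_{a\le k}q_a^2/(2y_0^2)$. Therefore $y_0^2\Delta h=\sum_{a\le k}(1-q_a^2)$, which proves (8). ∎

## Appendix B: Absence of boundary terms

We derive (13) from (12). Regard $F$ and $G$ as functions of $X=t^2/\sinh^2t\in(0,1]$. Then $F$ is $C^2$ and $G$ is $C^1$. At $t=s$ this follows from $\phi\in C^1$. At $X=1$ it holds because both functions are analytic in $t^2$, which is itself analytic in $X$.

The derivatives

$$
\left|\frac{dF}{dX}\right|=\frac{\phi}{2X},\qquad\left|\frac{dG}{dX}\right|=\frac{t|\phi'|}{2X}
$$

are bounded, since for $t>s$ they equal $\theta e^{-t}\sinh t/(2t^2)$ and $\theta/(2t)$. Both $F$ and $G$ vanish at $X=1$, so for a constant $C_s$,

$$
|\mathcal F|+|\mathcal G|+\sum_a|\Psi(t_a)|\le C_s\sum_a\beta_a. \tag{B1}
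$$

Here we also used $|\Psi|\le\beta$, which follows from the explicit formula for $\Psi$. The right side of (B1) is integrable by Lemma 1.

For $p=1,2$, a $C^p$ function $f$ defines a $C^p$ function $\operatorname{tr}f(\cdot)$ on Hermitian matrices [14]. Since $\mathcal F$ and $\mathcal G$ are such traces of $\Theta^*\Theta$, both sides of (12) are continuous away from the finitely many zeros of $\det m'$. By density of the regular points, (12) holds everywhere away from these zeros.

Near the zeros, $\mathcal F$, $\mathcal G$ and $\nabla\mathcal F$ are bounded, so small excised discs contribute nothing in an integration by parts. For smooth $\chi\ge0$ with compact support in $y>0$, we obtain

$$
\int\chi\sum_a\Psi(t_a)\,d\mathcal A\ge\int\big(\mathcal F\,y^2\Delta\chi-2\mathcal G\,y\,\partial_y\chi\big)\,d\mathcal A. \tag{B2}
$$

Let $\varrho$ be the hyperbolic distance from $z=i$. Take $\chi=\chi_0(\varrho-r)$ with $r\ge1$, where $\chi_0$ decreases smoothly from 1 on $(-\infty,0]$ to 0 on $[1,\infty)$. Then

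$$|y\nabla\chi|=|\chi_0'|,\qquad y^2\Delta\chi=\chi_0''+\chi_0'\coth\varrho.$$

Both are bounded uniformly in $r$ and vanish for $\varrho<r$. By (B1), the right side of (B2) tends to zero as $r\to\infty$, while the left side tends to the integral in (13). ∎
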